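\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,framed,bbm,a4wide}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inr}[1]{\langle #1 \rangle}
\newcommand{\tail}{{\rm tail}}
\def\IND{\mathbbm{1}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\title{Learning in $L_p$ and Euclidean sections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study regression over a convex body $T\subset\R^d$ when all that is known is that the linear forms indexed by $T$ and the target are bounded in $L_p$. For every $p>2$, and every body that is unconditional or is the ball of an orthogonally invariant matrix norm, we determine the sample complexity up to a power of $\log d$, with the exact dependence on the accuracy and the confidence. It is governed by the dimensions of the nearly Euclidean subspaces of the dual norm. For $2<p\le4$ a single number matters, the Dvoretzky dimension, and there is a phase transition at $p=4$. The upper bound follows from a new estimate for arbitrary convex subsets of $L_p$.
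\end{abstract}

\section{Introduction}
Let $F$ be a class of functions on a set $\Omega$ and let $(X,Y)$ be a random pair in $\Omega\times\R$. The risk of a function is $R(f)=\E(f(X)-Y)^2$, and we assume that it has a minimizer $f^*$ in $F$. A learning procedure sees $N$ independent copies of $(X,Y)$ and returns a function $\hat f$. It has accuracy $\eps$ and confidence $1-\delta$ if
\begin{equation}\label{eq:goal}
R(\hat f)\le R(f^*)+\eps\quad\mbox{with probability at least } 1-\delta .
\end{equation}
A \emph{proper} procedure must return an element of $F$, while an \emph{unrestricted} one may return any function. The distribution of $X$, called the design, is unknown. The only assumption we make on it, and on $Y$, is the following.

\begin{Definition}
Fix $2<p<\infty$ and $M>0$. A design is \emph{admissible} if $\|f(X)\|_{L_p}\le M$ for every $f\in F$. The pair $(X,Y)$ is admissible if, in addition, $\|Y\|_{L_p}\le M$.
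\end{Definition}

Throughout, $r=\sqrt{\eps}/M$. Constants, including those implied by $\lesssim$ and $\sim$, depend only on $p$ unless stated otherwise. The Euclidean norm is $|\cdot|$, and $G$ is a standard gaussian vector.

This setting was introduced by Mendelson \cite{Men}, who extended to it the theory of uniformly bounded problems from \cite{BBM}. For convex classes his result is as follows.

\begin{framed}
\begin{Theorem}\cite{Men}\label{thm:known}
Let $p>4$, let $F$ be convex and let $(X,Y)$ be admissible. Let $N_{\mathbb Q}$ be the first $N$ for which
$$
\E\sup_{f\in F,\ \|f-f^*\|_{L_2}\le\sqrt\eps}\Big|\frac1N\sum_{i=1}^N\eps_i(f-f^*)(X_i)\Big|\le c\sqrt\eps\, r^{\frac p{p-2}},
$$
where the $\eps_i$ are independent random signs. Let $N_{\mathbb M}$ be the first $N$ for which the same average, with the weights $f^*(X_i)-Y_i$ inserted, is at most $c\eps$. There is a proper procedure with accuracy $C\eps$ and confidence $1-\delta$ whenever
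$$
N\gtrsim N_{\mathbb Q}+N_{\mathbb M}+(M^2/\eps)^{\frac p{p-2}}\log(2/\delta).
$$
\end{Theorem}
\end{framed}

Theorem \ref{thm:known} is sharp in the sense that some classes attain it. It does not tell us how many observations a \emph{given} class requires, and the range $2<p\le4$ was left open in \cite{Men}. In this note we answer both questions for a large family of classes. It includes convex aggregation, the $\ell_q$, Lorentz, Orlicz and mixed-norm balls, and the Schatten balls.

\subsection{What the Rademacher averages miss}
For a centrally symmetric convex body $T\subset\R^d$ let $F_T=\{\inr{\cdot,t}:t\in T\}$. Denote by $N_p(T,\eps,\delta)$ the smallest sample size for which one procedure satisfies \eqref{eq:goal} for \emph{every} admissible pair in $\R^d\times\R$. Our upper bounds use proper procedures and our lower bounds hold for unrestricted ones, so either convention may be used.

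\begin{Example}\label{ex:l1}
Let $T=B_1^d$. This is convex aggregation: one is given $d$ functions of $L_p$ norm at most $M$ and competes with their absolutely convex hull. Take $M=1$, $X$ uniform on $\{-1,1\}^d$, $Y=0$ and $\eps\le1/d$. The localized class is a Euclidean ball, its Rademacher average is of order $\sqrt{\eps d/N}$, and so
$$
N_{\mathbb Q}\gtrsim d\,\eps^{-\frac p{p-2}} .
$$
We will see that, even for the worst admissible pair, the correct factor in place of $d$ is $d^{(p-4)/(p-2)}$ when $p>4$ and $\log d$ when $p<4$.
\end{Example}

The loss occurs because Theorem \ref{thm:known} charges the complexity of the entire localized class at the price of its largest values. Those values are taken on rare events, and on a rare event a coarse approximation of the class is enough.

Other results on heavy-tailed regression do not apply here. Bartl and Mendelson \cite{BM}, and more recently Mendelson \cite{Men26}, replace the Rademacher averages by gaussian ones. They assume $L_4$--$L_2$ norm equivalence and give the learner the $L_2$ distances up to a constant. The results of \cite{MVZ,TLSJ} concern the whole of $\R^d$ and require moment bounds conditionally on $X$. The classical rates of convex aggregation \cite{JN,Tsy} are for uniformly bounded dictionaries. For $p=\infty$, the complexity of $F_T$ was connected with the geometry of normed spaces in \cite{MenSch}.

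\subsection{The main result}
We call $T$ \emph{regular} if it is unconditional (invariant under changes of signs of the coordinates), or if it is a body of $n\times n$ matrices, $d=n^2$, that is invariant under multiplication by orthogonal matrices on either side. Set $\|x\|_*=\sup_{t\in T}\inr{x,t}$.

\begin{Definition}
For $\lambda\ge2$, let $k(\lambda)$ be the largest dimension of a subspace of $(\R^d,\|\cdot\|_*)$ whose Banach--Mazur distance to a Euclidean space is at most $\lambda$. We refer to $k(2)$ as the \emph{Dvoretzky dimension}. Set
$$
D_p(T,r)=\sup_{2\le\lambda\le1/r}\ k(\lambda)\,\lambda^{-\frac4{p-2}} .
$$
\end{Definition}

\begin{framed}
\begin{Theorem}\label{thm:main}
For every $p>2$ there is $c_0>0$ for which the following holds. Let $T\subset\R^d$ be regular, $r\le c_0$ and $\delta\le1/4$. Then
$$
\Big(D_p(T,r)+\log\frac1\delta\Big)\Big(\frac{M^2}\eps\Big)^{\frac p{p-2}}
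\lesssim N_p(T,\eps,\delta)\lesssim
\Big(D_p(T,r)\log^\kappa(2d)+\log\frac1\delta\Big)\Big(\frac{M^2}\eps\Big)^{\frac p{p-2}},
$$
where $\kappa=1$ if $p<4$ and $\kappa=3$ if $p\ge4$. Moreover,
$$
D_p(T,r)\sim k(2)\qquad\mbox{whenever } 2<p\le4 .
$$
\end{Theorem}
\end{framed}

The upper bound also holds for every closed convex subset of $F_T$, and for every closed subset when $p\le4$, with admissibility still defined by $T$. The lower bound holds for every symmetric convex body. The upper bound is false without regularity (Theorem \ref{thm:counter}).

Thus, in the range left open in \cite{Men}, the Dvoretzky dimension plays the role that the VC dimension has in classification. The theorem also explains the number $4$. By Milman's version of Dvoretzky's theorem, $k(\lambda)$ grows at most like $\lambda^2$, and $4/(p-2)\ge2$ exactly when $p\le4$.

\begin{Example}
Let $\theta_+=\max\{p-4,0\}/(p-2)$. The Dvoretzky dimensions computed in \cite{FLM}, together with \eqref{eq:growth} below, give $k(\lambda)\sim_q\min\{d,\lambda^2d^{2-2/q}\}$ for $T=B_q^d$, $1<q\le2$. Hence
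$$
D_p(B_q^d,r)\sim_q d^{2-2/q}\min\{M^2/\eps,\ d^{2/q-1}\}^{\theta_+}.
$$
For the nuclear norm ball of $n\times n$ matrices, $k(\lambda)\sim n\min\{n,\lambda^2\}$ and $D_p\sim n\min\{M^2/\eps,n\}^{\theta_+}$.
\end{Example}

For convex aggregation the logarithms can be removed in the following two regimes.

\begin{Corollary}\label{cor:agg}
Let $r\le c_0$ and $\delta\le1/4$. Then
$$
N_p(B_1^d,\eps,\delta)\sim\Big(\frac{M^2}\eps\Big)^{\frac p{p-2}}\cdot
\begin{cases}
\log(d/\delta)&\mbox{if } 2<p<4,\\[2pt]
d^{\frac{p-4}{p-2}}+\log(1/\delta)&\mbox{if } p>4\mbox{ and }\eps\le M^2/d .
\end{cases}
$$
\end{Corollary}

At constant confidence, the second line says that the familiar rate $d/N$ for $d\lesssim\sqrt N$ \cite{Tsy} becomes $d^{1-4/p}/N^{1-2/p}$.

The upper bounds come from a theorem on general classes. A learner who does not know the design cannot construct a net in $L_p$. It turns out that a \emph{random} approximation, good on average for each possible design, is just as useful.

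\begin{Definition}\label{def:entropy}
Let ${\cal M}$ be a family of admissible designs. The \emph{oblivious entropy} $H(F,u)$ is the smallest value of $\log|S|$ over finite sets of functions $S$ with the following property: to every $f\in F$ one may assign a random element $\tilde f$ of $S$ such that
$$
\E\|\tilde f-f\|_{L_p(\mu)}^p\le(uM)^p\qquad\mbox{for every }\mu\in{\cal M}.
$$
For $F=F_T$ we always take ${\cal M}$ to consist of all the admissible designs.
\end{Definition}

For $0<r\le1$ set $J=\lceil\log_2(256/r^2)\rceil$ and $H_j=j+H(F,2^{-j})$. For $p\ge4$ put
$$
\theta=\frac{p-4}{p-2}\qquad\mbox{and}\qquad a_j=2^{-j}\max\{2^{-j},r\}^{-\theta}.
$$
Finally, let
$$
{\cal H}_p(F,r)=\Big(\sum_{j=1}^J2^{-j}H_j^{1-\frac2p}\Big)^{\frac p{p-2}}\ \mbox{ if }p\le4,
\qquad
{\cal H}_p(F,r)=\Big(\sum_{j=1}^Ja_j\sqrt{H_j}\Big)^2\ \mbox{ if }p\ge4 .
$$
The two expressions agree at $p=4$.

\begin{Theorem}\label{thm:general}
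Let $p>2$ and $\delta\le1/4$, and if $p>4$ assume that $F$ is convex. There is a proper procedure that satisfies \eqref{eq:goal} for every admissible pair whose design is in ${\cal M}$, provided that
\begin{equation}\label{eq:N}
N\ge C\Big({\cal H}_p(F,r)+\log\frac1\delta\Big)\Big(\frac{M^2}\eps\Big)^{\frac p{p-2}} .
\end{equation}
\end{Theorem}

For instance, suppose that $H(F,u)\lesssim u^{-\alpha}$ with $0<\alpha<2$ and $\alpha\ne4/(p-2)$. Up to a constant depending also on $\alpha$, a sample of size $(M^2/\eps)^{1+\alpha/2}+(M^2/\eps)^{p/(p-2)}\log(1/\delta)$ suffices. The costs of complexity and of heavy tails are therefore added, not multiplied. A related effect for least squares with independent noise appears in \cite{HW}.

The link between Theorem \ref{thm:general} and Euclidean sections is the following geometric fact.

\begin{Theorem}\label{thm:entropy}
If $T\subset\R^d$ is regular and $\lambda\ge2$, then $H(F_T,1/\lambda)\lesssim k(\lambda)\log(d\lambda)$.
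\end{Theorem}

Several of our tools are borrowed. Chaining with robust mean estimators is due to Bartl and Mendelson \cite{BM}, and chaining through random approximations appears in \cite{AB}. Truncation at a level that depends on the link goes back to the bracketing arguments of \cite{Oss}. The selection rule is a tournament in the spirit of \cite{LM}. Theorem \ref{thm:entropy} is a form of Maurey's empirical method \cite{Pis}; the new point is that the sampling probabilities can be chosen for all designs at once, at a cost determined by $k(\lambda)$.

By homogeneity we take $M=1$ from here on, so that $\eps=r^2$.

\section{The procedure}
We use the median of means in the following standard form (see \cite{BCL}). For $b\ge1$ and a function $W$ of $(X,Y)$ there is an estimator $\Psi_b(W)$ such that, for any given $1<s\le2$, with probability at least $1-e^{-b}$,
\begin{equation}\label{eq:mom}
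|\Psi_b(W)-\E W|\le c\,\|W\|_{L_s}(b/N)^{1-1/s}.
\end{equation}
Here $\Psi_b(W)$ is the median of $\lceil8b\rceil$ block averages. If $N<\lceil8b\rceil$ we set $\Psi_b(W)=0$, and then \eqref{eq:mom} is trivial.

For $f\in F$ and $1\le j\le J$, let $f_j$ be the random approximation from Definition \ref{def:entropy} at scale $2^{-j}$, and let $f_0=0$. All the approximations are drawn independently, and $\E'$ denotes expectation with respect to them. It is a finite sum that the learner can evaluate. We now define an estimate $\Phi(f,g)$ of $R(f)-R(g)$.

\vskip0.2cm
\noindent{\bf The case $p\le4$.} Let $b_j=3H_j+\log(1/\delta)$ and $W_j(f)=(f_j-Y)^2-(f_{j-1}-Y)^2$. Set
$$
\Phi(f,g)=\E'\sum_{j=1}^J\Big(\Psi_{b_j}(W_j(f))-\Psi_{b_j}(W_j(g))\Big).
$$

\noindent{\bf The case $p>4$.} Write $R(f)-R(g)=\E h\xi$, where $h=f-g$ and $\xi=f+g-2Y$. Let $f_l',g_l'$ be independent copies of $f_l,g_l$, and put
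$$
h_j=f_j-g_j,\qquad \xi_0=0,\qquad \xi_l=f_l'+g_l'-2Y,\qquad w_l=2^l(\xi_l-\xi_{l-1})\qquad(l\ge1).
$$
For $j\ge0$ define the truncation levels
$$
K_j=(2^{-j}/r)^{\frac2{p-2}}\ \mbox{ if }2^{-j}\ge r,\qquad K_j=0\ \mbox{ otherwise},
$$
and for $1\le j,l\le J$ let
$$
U_{jl}=w_l\Big(h_j\IND_{\{|w_l|>K_j\}}-h_{j-1}\IND_{\{|w_l|>K_{j-1}\}}\Big).
$$
So the coarse approximations of $h$ are used only where the multiplier is large. Since $h_0=0$ and $K_J=0$,
\begin{equation}\label{eq:telescope}
\sum_{j,l=1}^J2^{-l}U_{jl}=h_J\xi_J .
\end{equation}
With $b_{jl}=5(H_j+H_l)+\log(1/\delta)$, set
$$
\Phi(f,g)=\E'\sum_{j,l=1}^J2^{-l}\Psi_{b_{jl}}(U_{jl}).
$$

\begin{framed}
\noindent Return any $\hat f\in F$ such that $\Phi(\hat f,g)\le r^2/4$ for every $g\in F$. If there is none, return an arbitrary element of $F$.
\end{framed}

\begin{Lemma}\label{lem:Phi}
If \eqref{eq:N} holds, then with probability at least $1-\delta$, for all $f,g\in F$,
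$$
|\Phi(f,g)-(R(f)-R(g))|\le\frac{r^2}8+\frac r8\|f-g\|_{L_2}.
$$
When $p\le4$ the last term may be omitted.
\end{Lemma}

\begin{proof}
Note that $H_j$ is increasing and $H_j\ge j$.

Let $p\le4$. There are at most $e^{2H_j}$ possible functions $W_j(f)$. With probability at least $1-\delta\sum_je^{-j}\ge1-\delta$, the estimate \eqref{eq:mom} holds for all of them and all $j$, with $s=p/2$. By the Cauchy--Schwarz inequality,
$$
\E'\|W_j(f)\|_{L_{p/2}}\le\E'\big(\|f_j-f_{j-1}\|_{L_p}\|f_j+f_{j-1}-2Y\|_{L_p}\big)\lesssim2^{-j}.
$$
The total estimation error is therefore at most a constant times
$$
\sum_{j=1}^J2^{-j}\Big(\frac{b_j}N\Big)^{1-\frac2p}\lesssim\Big(\frac{{\cal H}_p(F,r)+\log(1/\delta)}N\Big)^{1-\frac2p},
$$
and is below $r^2/16$ if $C$ is large. Also, $\sum_j\E W_j(f)=R(f_J)-R(0)$ and $\E'|R(f_J)-R(f)|\le5\cdot2^{-J}\le r^2/32$. This proves the claim.

Let $p>4$. There are at most $e^{4H_j+4H_l}$ possible functions $U_{jl}$, so with probability at least $1-\delta$, \eqref{eq:mom} holds for all of them with $s=2$. To estimate their norms, write $w=w_l$ and
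\begin{equation}\label{eq:three}
U_{jl}=wh\IND_{\{K_j<|w|\le K_{j-1}\}}+w(h_j-h)\IND_{\{|w|>K_j\}}-w(h_{j-1}-h)\IND_{\{|w|>K_{j-1}\}}.
\end{equation}
Since $1-\theta=2/(p-2)$, the first term has $L_2$ norm at most
$$
K_{j-1}\|h\|_{L_2}\le a_{j-1}r^{\theta-1}\|h\|_{L_2}.
$$
For the other two, let $\bar p=2p/(p-2)$. Then $1/p+1/\bar p=1/2$ and $\bar p<p$. For $K>0$ we have $\E|w|^{\bar p}\IND_{\{|w|>K\}}\le K^{\bar p-p}\E|w|^p$, that is,
$$
\|w\IND_{\{|w|>K\}}\|_{L_{\bar p}}\le K^{-\frac{p-4}2}\|w\|_{L_p}^{\frac{p-2}2}.
$$
For $K=0$ we use the bound $\|w\|_{L_p}$ instead. As $\E'\|w\|_{L_p}^p\lesssim1$, in both cases
$$
\E'\|w\IND_{\{|w|>K_j\}}\|_{L_{\bar p}}\lesssim\Big(\frac r{\max\{2^{-j},r\}}\Big)^\theta .
$$
Moreover, $\E'\|h_j-h\|_{L_p}\le2\cdot2^{-j}$ for all $j\ge0$, and $h_j$ is drawn independently of $w$. By H\"older's inequality, the second term in \eqref{eq:three} has average $L_2$ norm $\lesssim r^\theta a_j$, and the third has average $L_2$ norm $\lesssim r^\theta a_{j-1}$. Since $a_{j-1}\le2a_j$,
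$$
\E'\|U_{jl}\|_{L_2}\lesssim a_jr^\theta\big(1+\|h\|_{L_2}/r\big).
$$
Now $\sum_ja_j\lesssim1$ and $2^{-l}\le a_l$. Hence the total estimation error is at most a constant times
$$
r^\theta\Big(1+\frac{\|h\|_{L_2}}r\Big)\sum_{j,l}2^{-l}a_j\sqrt{\frac{b_{jl}}N}
\lesssim r^\theta\Big(1+\frac{\|h\|_{L_2}}r\Big)\sqrt{\frac{{\cal H}_p(F,r)+\log(1/\delta)}N}.
$$
Because $\theta+p/(p-2)=2$, it is below $(r^2+r\|h\|_{L_2})/16$ if $C$ is large. The proof is completed by \eqref{eq:telescope} and
\[
\E'|\E(h_J\xi_J-h\xi)|\le\E'\big(\|h_J-h\|_{L_2}\|\xi_J\|_{L_2}+\|h\|_{L_2}\|\xi_J-\xi\|_{L_2}\big)\le14\cdot2^{-J}\le\frac{r^2}{16}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Consider the event from Lemma \ref{lem:Phi}. If $p\le4$, then $f^*$ satisfies the selection rule, and any function that satisfies it has excess risk at most $3r^2/8$.

If $p>4$, convexity gives $R(g)-R(f^*)\ge\|g-f^*\|_{L_2}^2$ for $g\in F$. Therefore
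$$
\Phi(f^*,g)\le\sup_{x\ge0}\big(-x^2+(r^2+rx)/8\big)\le r^2/4,
$$
and again $f^*$ satisfies the rule. If $\hat f$ satisfies it and $z=R(\hat f)-R(f^*)$, then $z\le r^2/4+(r^2+r\sqrt z)/8$. This forces $z\le r^2$.
\end{proof}

\begin{Remark}
The procedure needs no distance oracle. The good event involves finitely many estimators, and on it every permitted choice of $\hat f$ works. For $F_T$ one may first round $t$ to a finite net at each scale. Then $\Phi$ depends only on the cells of a finite partition of $T$, so a measurable choice of $\hat f$ exists.
\end{Remark}

\section{Towards Theorem \ref{thm:entropy}: sections and sampling}
The proof has two steps. If the dual norm has no large Euclidean subspaces, then every diagonal image of $T$ in a Euclidean ball consists of nearly sparse vectors. A minimax argument then turns this into one sampling rule for all designs.

\subsection{Producing Euclidean subspaces}
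We use the gaussian form of Milman's theorem (see \cite[Theorem 11.1.5]{Ver}). There is an absolute constant $C_0$ such that, if $\|\cdot\|$ is a seminorm on $\R^D$ with $\|z\|\le\rho|z|$ and $\Gamma$ is a $D\times\ell$ standard gaussian matrix, then with probability at least $3/4$,
\begin{equation}\label{eq:milman}
\sup_{|a|=1}\big|\,\|\Gamma a\|-\E\|G\|\,\big|\le C_0\rho\sqrt\ell .
\end{equation}
The next lemma uses the dichotomy behind the isomorphic Dvoretzky theorem \cite{MilSch}.

\begin{Lemma}\label{lem:sections}
Let $A:\R^D\to\R^d$ be linear and let $\|\cdot\|_0$ be a seminorm on $\R^D$. Assume that $\|z\|_0\le\|Az\|_*\le|z|$ and $\|z\|_0\le\rho|z|$ for all $z$, and set $V=\E\|G\|_0$. Then for every $\lambda\ge2$,
$$
k(\lambda)\ge cV^2\min\{\lambda^2,\rho^{-2}\},
$$
where $c$ is an absolute constant.
\end{Lemma}

\begin{proof}
Let $\ell=\lfloor V^2\min\{\lambda^2,\rho^{-2}\}/(64C_0^2)\rfloor$. Since $k(\lambda)\ge1$, it suffices to show that $k(\lambda)\ge\ell$ when $\ell\ge1$. Fix $\Gamma$ that satisfies \eqref{eq:milman} for both $\|\cdot\|_0$ and $\|A\cdot\|_*$. If $\E\|AG\|_*\ge3C_0\sqrt\ell$, then $A\Gamma$ has distortion at most $2$. Otherwise, for $|a|=1$,
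$$
V/2\le\|\Gamma a\|_0\le\|A\Gamma a\|_*\le4C_0\sqrt\ell\le\lambda V/2,
$$
and the distortion is at most $\lambda$.
\end{proof}

Apply the lemma to an embedding of $\R^{k(\lambda)}$ with $|z|/\lambda\le\|Az\|_*\le|z|$, and to $\|z\|_0=|z|/\lambda$. This recovers the known growth estimate, valid for every symmetric convex body:
\begin{equation}\label{eq:growth}
k(\lambda)\lesssim(\lambda/\lambda')^2\,k(\lambda')\qquad\mbox{for }2\le\lambda'\le\lambda .
\end{equation}

For $x\in\R^n$ let $(x_j^*)$ be the nonincreasing rearrangement of $(|x_j|)$, and set $\tail_m(x)=\sum_{j>m}x_j^*$. We write $\sigma t$ for the coordinatewise product.

\begin{Definition}
An unconditional body $T_0\subset\R^n$ is \emph{$(m,\lambda)$-compressible} if, for every $\sigma\in\R_+^n$,
$$
\sup_{t\in T_0}\tail_m(\sigma t)\le\frac{\sqrt m}\lambda\,\sup_{t\in T_0}|\sigma t| .
$$
\end{Definition}

\begin{Lemma}\label{lem:compress}
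Let $\lambda\ge2$.
\begin{description}
\item{$(1)$} An unconditional body $T$ is $(m,\lambda)$-compressible for some $1\le m\lesssim k(\lambda)$.
\item{$(2)$} If $T$ is an invariant body of $n\times n$ matrices, then $T_0=\{s:{\rm diag}(s)\in T\}$ is $(m,\lambda)$-compressible for some $1\le m\lesssim k(\lambda)/n$. Here $k(\lambda)$ refers to $T$.
\end{description}
\end{Lemma}

\begin{proof}
In case $(1)$ put $T_0=T$. Normalize $\sigma$ so that $\sup_{T_0}|\sigma t|=1$. Fix $m\ge1$ and $t\in T_0$, let $x_j=\sigma_j|t_j|$, and assume that $\tau=\tail_m(x)>0$. Set $y_j=\min\{x_j,x_m^*\}$. Then $\|y\|_1=m\|y\|_\infty+\tau$, and hence
\begin{equation}\label{eq:y}
\|y\|_1\ge\tau,\qquad |y|^2\le\|y\|_1^2/m .
\end{equation}

$(1)$ Let $Az=\sigma z$ and $\|z\|_0=\sum_jy_j|z_j|$. The normalization gives $\|Az\|_*\le|z|$, and unconditionality gives $\|z\|_0\le\|Az\|_*$. Here $\rho=|y|$ and $V\sim\|y\|_1$. By Lemma \ref{lem:sections} and \eqref{eq:y},
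$$
k(\lambda)\ge c_1\min\{\lambda^2\tau^2,m\}.
$$
For $m=\lfloor k(\lambda)/c_1\rfloor+1$ this implies that $\lambda^2\tau^2\le m$.

$(2)$ Let $AZ={\rm diag}(\sigma)Z$, acting on $n\times n$ matrices. If $B\in T$ has singular values $(s_l)$ and left singular vectors $(u_l)$, then
$$
|{\rm diag}(\sigma)B|^2=\sum_{j,l}\sigma_j^2u_l(j)^2s_l^2\le1 .
$$
Indeed, $(u_l(j)^2)$ is an average of permutation matrices and $T_0$ is permutation invariant. Thus $\|AZ\|_*\le|Z|$.

Let $\|Z\|_0=\sup_O\inr{Z,{\rm diag}(y)O}$, the supremum being over orthogonal matrices. Each ${\rm diag}(y)O$ belongs to ${\rm diag}(\sigma)T$, so $\|Z\|_0\le\|AZ\|_*$, and one may take $\rho=|y|$. Choosing $O$ to be the orthogonal factor in the polar decomposition of $G$ gives
$$
V\ge\sum_jy_j\,\E\big((GG^{\top})^{1/2}\big)_{jj}=\frac{\|y\|_1}n\,\E\,{\rm tr}\,(GG^\top)^{1/2}\gtrsim\sqrt n\,\|y\|_1 .
$$
Hence $k(\lambda)\ge c_2n\min\{\lambda^2\tau^2,m\}$, and $m=\lfloor k(\lambda)/(c_2n)\rfloor+1$ works. Finally, $k(\lambda)\ge n$, because the matrices supported on one row form a Euclidean subspace.
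\end{proof}

\subsection{One sampling rule for all designs}

\begin{Theorem}\label{thm:sampling}
Let $\lambda\ge2$ and let $T_0\subset\R^n$ be $(m,\lambda)$-compressible. For every $t\in T_0$ there is a random vector $\tilde t\in nT_0$, with at most $13m$ nonzero coordinates, such that
$$
\big(\E'\E|\inr{X,\tilde t-t}|^p\big)^{1/p}\lesssim1/\lambda
$$
for every random vector $X$ that satisfies $\sup_{v\in T_0}\|\inr{X,v}\|_{L_p}\le1$.
\end{Theorem}

\begin{proof}
If $m\ge n$ take $\tilde t=t$. Assume that $m<n$, and for $s\in\{2,p\}$ consider the compact convex set
$$
{\cal A}_s=\Big\{a\in\R_+^n:\ \sum_ja_j|v_j|^s\le1\mbox{ for every }v\in T_0\Big\}.
$$

\emph{Step 1: tails.} We claim that for $a\in{\cal A}_s$ and $\sigma_j=a_j^{1/s}$,
\begin{equation}\label{eq:tails}
U:=\sup_{v\in T_0}\tail_m(\sigma v)\le\tau_s:=3m^{1-1/s}/\lambda .
\end{equation}
Let $z=\sigma v$ with $v\in T_0$. Since $\|z\|_s\le1$, its $2m$ largest coordinates have Euclidean norm at most $(2m)^{1/2-1/s}$. Each of the others is at most $U/m$ in absolute value, and their absolute values sum to at most $U$. Thus $|z|\le(2m)^{1/2-1/s}+U/\sqrt m$. Compressibility gives $U\le\sqrt2\,m^{1-1/s}/\lambda+U/\lambda$, and \eqref{eq:tails} follows because $\lambda\ge2$.

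\emph{Step 2: the probabilities.} Fix $t\in T_0$. Let $\Pi=\{\pi\in[m/n,1]^n:\sum_j\pi_j\le3m\}$ and
$$
\phi_s(\pi,a)=\sum_ja_j|t_j|^s(\pi_j^{1-s}-1).
$$
Given $a\in{\cal A}_s$, put $z_j=a_j^{1/s}|t_j|$. Set $\pi_j=1$ on the $m$ largest coordinates of $z$, and
$$
\pi_j=\min\{1,\max\{m/n,\ mz_j/\tau_s\}\}
$$
elsewhere. By \eqref{eq:tails}, $\pi\in\Pi$ and
$$
\phi_s(\pi,a)\le\tail_m(z)\,(\tau_s/m)^{s-1}\le(3/\lambda)^s .
$$
The function $\phi_s$ is continuous, convex in $\pi$ and linear in $a$. By the minimax theorem, a single $\pi^{(s)}\in\Pi$ satisfies this bound for all $a\in{\cal A}_s$.

Let $\pi$ be the coordinatewise maximum of $\pi^{(2)}$ and $\pi^{(p)}$, so that $\sum_j\pi_j\le6m$, and let $I=\{j:\pi_j\le1/2\}$. Note that $\phi_s$ decreases in each $\pi_j$, and that $\pi_j^{1-s}\le2(\pi_j^{1-s}-1)$ on $I$. Therefore
\begin{equation}\label{eq:pi}
\sum_{j\in I}a_j|t_j|^s\pi_j^{1-s}\le2(3/\lambda)^s\qquad\mbox{for }s\in\{2,p\}\mbox{ and }a\in{\cal A}_s .
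\end{equation}

\emph{Step 3: sampling.} Keep the coordinates of $t$ outside $I$. Split $I$ into groups of $\pi$-mass at most $1$, all but one of which have mass at least $1/2$. Independently in each group select at most one index, choosing $j$ with probability $\pi_j$. Set $\tilde t_j=t_j/\pi_j$ for the selected indices and $\tilde t_j=0$ on the rest of $I$. The support of $\tilde t$ has size at most $2\sum_j\pi_j+1\le13m$. Also, $|\tilde t_j|\le n|t_j|$, so $\tilde t\in nT_0$.

For fixed $X$, the variable $\inr{X,\tilde t-t}$ is a sum of independent centred terms, one for each group. By Rosenthal's inequality \cite{Ros},
\begin{equation}\label{eq:ros}
\E'|\inr{X,\tilde t-t}|^p\lesssim\Big(\sum_{j\in I}\frac{t_j^2X_j^2}{\pi_j}\Big)^{p/2}+\sum_{j\in I}\frac{|t_jX_j|^p}{\pi_j^{p-1}} .
\end{equation}
Averaging over the signs of the coordinates of $v\in T_0$ shows that
$$
\sum_j|v_j|^p\,\E|X_j|^p\le\E\Big(\sum_jv_j^2X_j^2\Big)^{p/2}\le\E_\eps\E\Big|\sum_j\eps_jv_jX_j\Big|^p\le1 .
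$$
Thus $(\E|X_j|^p)_j\in{\cal A}_p$, and by \eqref{eq:pi} the second term in \eqref{eq:ros} has mean $\lesssim\lambda^{-p}$. The same display and H\"older's inequality show that $(\E\zeta X_j^2)_j\in{\cal A}_2$ for every random variable $\zeta\ge0$ with $\|\zeta\|_{L_{p/(p-2)}}\le1$. By \eqref{eq:pi} and duality,
$$
\Big\|\sum_{j\in I}t_j^2X_j^2/\pi_j\Big\|_{L_{p/2}}\le18/\lambda^2,
$$
which controls the first term.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:entropy}]
Let $\|\cdot\|_T$ be the norm whose unit ball is $T$. For every admissible design, $\|\inr{X,v}\|_{L_p}\le\|v\|_T$. Take $m$ from Lemma \ref{lem:compress}.

If $T$ is unconditional, the vector $\tilde t$ from Theorem \ref{thm:sampling} lies in $dT$, and in one of at most $d^{13m}$ coordinate subspaces of dimension $\min\{13m,d\}$. By the volumetric estimate, these vectors have a $(1/\lambda)$-net in $\|\cdot\|_T$ of cardinality at most $(3d^2\lambda)^{13m}$.

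In the matrix case, rescale $T$ so that $\|uv^\top\|_T=|u||v|$. Write $t=\sum_js_ju_jv_j^\top$ using the singular value decomposition. Then $s\in T_0\subset[-1,1]^n$, and the vector $(\inr{X,u_jv_j^\top})_j$ is admissible for $T_0$. Apply Theorem \ref{thm:sampling} to $s$ and set $\tilde t=\sum_j\tilde s_ju_jv_j^\top$. This is a sum of at most $\min\{13m,n\}$ matrices $n\,uv^\top$ with $|u|,|v|\le1$. Rounding each $u$ and $v$ to a $1/(2n^2\lambda)$-net of the Euclidean ball changes $\tilde t$ by at most $1/\lambda$ in $\|\cdot\|_T$. The logarithm of the number of outcomes is $\lesssim mn\log(d\lambda)$.

In both cases $H(F_T,C_1/\lambda)\lesssim k(\lambda)\log(d\lambda)$ for a constant $C_1\ge1$. Replace $\lambda$ by $C_1\lambda$ and use \eqref{eq:growth}.
\end{proof}

\section{The lower bound, and the proof of Theorem \ref{thm:main}}
We use Fano's inequality in the following form. Let $P_1,\dots,P_L$ and $Q$ satisfy ${\rm KL}(P_i\|Q)\le\beta$. Suppose that each possible output of a procedure is successful for at most $L_0$ of the indices, and that under every $P_i$ the procedure succeeds with probability at least $3/4$ from $N$ observations. Then
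\begin{equation}\label{eq:fano}
N\beta\ge\tfrac34\log(L/L_0)-\log2 .
\end{equation}
As in the examples of \cite{Men}, the hard problems are carried by an event of small probability. On that event we place a gaussian problem in a nearly Euclidean subspace.

\begin{Lemma}\label{lem:lower}
The lower bound in Theorem \ref{thm:main} holds for every symmetric convex body, and for unrestricted procedures.
\end{Lemma}

\begin{proof}
Let $\gamma=1/(2\sqrt p)$ and $c_0=\gamma/12$. Below, $B$ is a $\{0,1\}$-valued variable of mean $\eta$, independent of everything else.

Fix $x$ with $\|x\|_*=1$ and let $\eta=(2r^2)^{p/(p-2)}\le1/2$. The two pairs $(X,Y)=\eta^{-1/p}B\cdot(x,\pm1)$ are admissible, and $R(f^*)=0$ for both. The two risks of any function add up to at least $2\eta^{1-2/p}=4r^2$. With probability $(1-\eta)^N\ge e^{-2\eta N}$ the sample consists of zeros. Hence $2\delta\ge e^{-2\eta N}$, and
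\begin{equation}\label{eq:twopoint}
N\gtrsim r^{-\frac{2p}{p-2}}\log(1/\delta).
\end{equation}

Next, let $2\le\lambda\le\gamma/(6r)$ and $k=k(\lambda)$. Choose $A:\R^k\to\R^d$ with $|z|/\lambda\le\|Az\|_*\le|z|$. By the Hahn--Banach theorem, for every $a\in\R^k$ with $|a|\le1/\lambda$ there is $t_a\in T$ such that $\inr{Az,t_a}=\inr{z,a}$ for all $z$. Set $\eta=(6r\lambda/\gamma)^{2p/(p-2)}\le1$, and let $P_a$ be the distribution of
$$
(X,Y)=\gamma\eta^{-1/p}B\cdot\big(AG,\ \inr{G,a}+g\big),
$$
where $g$ is an independent standard gaussian variable. For $t\in T$ the variance of $\inr{AG,t}$ is at most $1$, and $\|g\|_{L_p}\le\sqrt p$, so $P_a$ is admissible. Moreover, ${\rm KL}(P_a\|P_0)\le\eta/(2\lambda^2)$. The excess risk of any function under $P_a$ is its squared $L_2$ distance to $\inr{\cdot,t_a}$.

There are $2^k$ such points $a$ that are $1/(2\lambda)$-separated. The corresponding functions are separated in $L_2$ by $\gamma\eta^{1/2-1/p}/(2\lambda)=3r$. Thus \eqref{eq:fano} applies with $L_0=1$, and for $k\ge2$,
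$$
N\gtrsim\frac{k\lambda^2}\eta\sim k(\lambda)\,\lambda^{-\frac4{p-2}}\,r^{-\frac{2p}{p-2}} .
$$
For $k=1$ this follows from \eqref{eq:twopoint}. By \eqref{eq:growth}, the bound extends to $\gamma/(6r)\le\lambda\le1/r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $D=D_p(T,r)$ and $\Lambda=\log(2d)$, and note that $D\gtrsim k(2)\ge1$. If $p\le4$, then \eqref{eq:growth} gives $k(\lambda)\lambda^{-4/(p-2)}\lesssim k(2)$, so $D\sim k(2)$.

By Lemma \ref{lem:lower} and Theorem \ref{thm:general}, it remains to show that ${\cal H}_p(F_T,r)\lesssim D\Lambda^\kappa$. Theorem \ref{thm:entropy} gives $H_j\lesssim k(2^j)(j+\Lambda)$.

If $p<4$, then $1-2/p<1/2$, and by \eqref{eq:growth},
$$
\sum_j2^{-j}H_j^{1-\frac2p}\lesssim\sum_j2^{-j}\big(4^jk(2)(j+\Lambda)\big)^{1-\frac2p}\lesssim(k(2)\Lambda)^{1-\frac2p}.
$$

If $p\ge4$, then $a_j^2k(2^j)\lesssim D$ for every $j\ge1$. For $2^j\le1/r$ this is the definition of $D$. For $2^j>1/r$, \eqref{eq:growth} gives
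$$
a_j^2k(2^j)\lesssim4^{-j}r^{-2\theta}(2^jr)^2k(1/r)=r^{\frac4{p-2}}k(1/r)\le D .
$$
Also, $a_j^2k(2^j)\le2^{-4j/(p-2)}d$. Use the first bound for $j\le p\Lambda$ and the second for larger $j$. It follows that $\sum_ja_j\sqrt{H_j}\lesssim\Lambda^{3/2}\sqrt D$, as required.

The same random approximations serve every subset of $F_T$, which proves the statement on subsets that follows the theorem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:agg}]
The dual space is $\ell_\infty^d$, for which $k(2)\gtrsim\log(2d)$ and $k(\max\{2,\sqrt d\})=d$. Lemma \ref{lem:lower} gives both lower bounds.

For the upper bounds we use Maurey's original sampling. Every $t\in B_1^d$ is the mean of a random vector in $\{0,\pm e_1,\dots,\pm e_d\}$. By Rosenthal's inequality, the average of $\ell\sim4^j$ independent copies satisfies Definition \ref{def:entropy} with $u=2^{-j}$. There are at most $\binom{2d+\ell}{\ell}$ such averages. Hence
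$$
H(F_{B_1^d},2^{-j})\lesssim
\begin{cases}
4^j\log(ed/4^j)&\mbox{if }4^j\le d,\\
d\log(e4^j/d)&\mbox{if }4^j>d.
\end{cases}
$$
For $p<4$ this gives ${\cal H}_p\lesssim\log(2d)$. For $p>4$ use $a_j\le2^{-2j/(p-2)}$ and $0<2/(p-2)<1$. The resulting terms decay geometrically on both sides of $4^j=d$, so ${\cal H}_p\lesssim d^{1-2/(p-2)}$. Now apply Theorem \ref{thm:general}.
\end{proof}

\subsection{Regularity cannot be dropped}
For a regular body, the gaussian designs of Lemma \ref{lem:lower} are essentially the hardest ones. For a general body they need not be.

\begin{Theorem}\label{thm:counter}
For every $p>2$ there are $c>0$ and symmetric convex bodies $T\subset\R^d$, with $d$ arbitrarily large, for which $k(2)\lesssim\log d$ and $N_p(T,M^2/4,1/4)\ge d^{c}$.
\end{Theorem}

By \eqref{eq:growth}, these bodies satisfy $D_p(T,c_0)\lesssim\log d$, so they violate the upper bound of Theorem \ref{thm:main}.

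\begin{proof}
Let $s$ be a large power of $2$, and set $d=s^2$, $\omega=s^{1/(4p)}$, $L=\lceil e^\omega\rceil$ and $\tau=\omega^{-1/2}$. Split the coordinates into $s$ groups of size $s$. Let $y\in\{0,\pm1\}^d$ have one nonzero entry in each group, with independent uniform positions and signs, and let $y_1,\dots,y_L$ be independent copies of $y$. Put
$$
{\cal W}=\{v\in\R^d:\ |v|\le4,\ \|v\|_\infty\le s^{-1/(2p)}\}.
$$
We claim that with positive probability:
\begin{description}
\item{$(a)$} every $v\in\{-1,1\}^d$ satisfies $\inr{v,y_i}\ge s/2$ for at most $d$ indices $i$;
\item{$(b)$} every $v\in{\cal W}$ satisfies $|\inr{v,y_i}|\ge\tau$ for at most $d$ indices $i$.
\end{description}
By Hoeffding's inequality, $(a)$ fails with probability at most $(2Le^{-s/8})^d$. For $v\in{\cal W}$, the variable $\inr{v,y}$ is a sum of independent symmetric terms bounded by $s^{-1/(2p)}$, with total variance at most $16/s$. Since $\tau s^{1/(2p)}=\omega^{3/2}$, Bernstein's inequality gives $Pr(|\inr{v,y}|\ge\tau/2)\le e^{-3\omega}$ for large $s$. The set ${\cal W}$ has a $\tau/(2s)$-net in $\ell_\infty^d$ with at most $d^d$ points, so $(b)$ fails with probability at most $(dLe^{-3\omega})^d$. Both bounds tend to $0$.

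Fix such vectors, and let $T$ be the absolutely convex hull of the $y_i$, the vectors $s^{1/p}e_j$, and the rows of a $d\times d$ Hadamard matrix.

To bound $k=k(2)$, choose $A:\R^k\to\R^d$ with $|z|/2\le\|Az\|_*\le|z|$ and let $Z=AG$. Then $\E\|Z\|_*\gtrsim\sqrt k$, and $\E\inr{Z,t}^2\le1$ for $t\in T$. The Hadamard rows give $\E|Z|^2\le1$, and the coordinate vectors give $\E Z_j^2\le s^{-2/p}$. Hence $Pr(Z\in{\cal W})\ge0.9$ for large $s$. If $\E\inr{Z,y_i}^2\ge\tau^2$, then
$$
Pr\big(Z\in{\cal W},\ |\inr{Z,y_i}|\ge\tau\big)\ge0.2,
$$
so by $(b)$ there are at most $5d$ such indices. The usual bound on gaussian maxima now gives
$$
\E\|Z\|_*\lesssim\sqrt{\log d}+\tau\sqrt{\log L}\lesssim\sqrt{\log d}.
$$

Finally, let $P_i$ be the distribution of $(e_j,y_i(j))$, where $j$ is uniform on the support of $y_i$. It is admissible, and $\inr{\cdot,y_i}$ has risk $0$. Its divergence from the uniform measure on $\{e_1,\dots,e_d\}\times\{-1,1\}$ is $\log(2s)$. If $\hat f$ has risk at most $1/4$ under $P_i$, the vector $v$ of signs of $(\hat f(e_j))_j$ satisfies $\inr{v,y_i}\ge s/2$. By $(a)$, \eqref{eq:fano} applies with $L_0=d$, and $N\gtrsim\omega/\log d$.
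\end{proof}

\begin{Remark}
We do not know whether the factor $\log^\kappa(2d)$ in Theorem \ref{thm:main} can be removed for every regular body. The procedure is not computationally efficient, and whether the same sample complexity can be attained in polynomial time is not addressed here.
\end{Remark}

\end{document}
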